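\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\err}{\boldsymbol{\epsilon}}
\newcommand{\reg}{\mathsf{R}}
\newcommand{\defeq}{\triangleq}
\newcommand{\OGD}{\mathsf{OGD}}
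\newcommand{\DA}{\mathsf{DA}}
\newcommand{\Ada}{\mathsf{AdaGrad}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Convex Optimization with Heavy Tails:\\Three Algorithms, One Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Online Convex Optimization (OCO) with $G$-Lipschitz losses on a domain of diameter $D$, suppose the gradient noise only has a $\p$-th moment bounded by $\sigma^{\p}$, where $\p\in(1,2]$. Liu (2025) proved that Online Gradient Descent, Dual Averaging, and AdaGrad, all unmodified, attain the optimal expected regret $O(GD\sqrt{T}+\sigma DT^{1/\p})$. We give a shorter and more elementary proof under the same assumptions and stepsizes. For gradient descent, a step shorter than $D$ is covered by the textbook calculation. A longer step needs no analysis of the update, because the bound to be proved on the next distance is then at least the diameter. The resulting path-wise bound also controls the other two algorithms, so one moment estimate finishes all three cases. The proof uses no optimality condition, no strong convexity, and no Young's inequality.
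\end{abstract}

\section{Introduction}

This paper concerns Online Convex Optimization (OCO) with noisy gradients. In round $t$, a learner $\A$ picks a point $\bx_t$ in a convex set $\X\subset\R^d$ of diameter at most $D$. It then pays a convex $G$-Lipschitz loss $\ell_t(\bx_t)$ and sees an unbiased estimate $\bg_t$ of a subgradient. Its regret against $\bx\in\X$ after $T$ rounds is
\[
\reg_T^{\A}(\bx)\defeq\sum_{t=1}^T\bigl(\ell_t(\bx_t)-\ell_t(\bx)\bigr).
\]

Three standard learners are Online Gradient Descent ($\OGD$) \citep{zinkevich}, Dual Averaging ($\DA$) \citep{nesterov,xiao}, and $\Ada$ \citep{duchi,mcmahan}. Their textbook guarantees involve $\norm{\bg_t}^2$. This quantity can have infinite mean under heavy-tailed noise, that is, when only a moment of order $\p\in(1,2]$ is bounded, say by $\sigma^{\p}$. Nevertheless, the main result of Liu \citep[Theorems 1--3]{liu} states that
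\begin{equation}\label{eq:goal}
\E\bigl[\reg_T^{\A}(\bx)\bigr]\lesssim GD\sqrt{T}+\sigma DT^{1/\p},\qquad\forall\bx\in\X,\ \A\in\{\OGD,\DA,\Ada\}.
\end{equation}
As noted there, this matches known lower bounds \citep{nemirovski,orabona}. To reach it, Liu replaces the usual one-step inequality for $\OGD$ by a sharper one, derives an analogue for $\DA$, and treats $\Ada$ by an unrelated argument. This raises the following question:
\begin{center}
\textit{Can the textbook arguments already prove (\ref{eq:goal}), with one reason for all three algorithms?}
\end{center}

\subsection{Contributions}

They can, after one change:
\begin{center}
\textit{On a bounded domain, round $t$ can be charged $\eta_t\norm{\bg_t}^2\land D\norm{\bg_t}$ in place of $\eta_t\norm{\bg_t}^2$.}
\end{center}
Here $\eta_t$ is the stepsize and $\land$ denotes the minimum.
\begin{itemize}
\item We prove (\ref{eq:goal}) at full strength. The algorithms, the horizon-free stepsizes, and the unconditional central moment assumption are those of \citep{liu}, and the constants are universal. The whole proof is in Section \ref{sec:proof} and quotes no regret lemma.
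\item We show that the linearized regret of each algorithm is at most $3M_T$ on every sample path, for one function $M_T$ of the observed gradients. Heavy tails enter only in the estimate of $\E[M_T]$.
\item The proof gives two further facts (Section \ref{sec:extension}). After a long step, $\OGD$ may move to any feasible point. For $\p<2$, a tail bound of order $\p$ can replace the moment bound.
\end{itemize}

\subsection{Discussion on \texorpdfstring{\citep{liu}}{Liu (2025)}}

The proof in \citep{liu} for $\OGD$ and $\DA$ is built around the negative term $-\norm{\bx_{t+1}-\bx_t}^2/(2\eta_t)$. This term is first extracted from the update rule and then divided in two. One half absorbs the true gradient through AM-GM. The other half absorbs the noise through a weighted Young's inequality with exponents $\p$ and $\p/(\p-1)$, together with $\norm{\bx_{t+1}-\bx_t}\le D$. Our proof never produces this term, so both the extraction and the absorption disappear. The table lists what replaces them.

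\begin{center}
\small
\begin{tabular}{@{}lp{0.43\textwidth}p{0.36\textwidth}@{}}
\toprule
 & Proof in \citep{liu} & This paper\\
\midrule
$\OGD$ & optimality condition, three-point identity, AM-GM, Young's inequality & expand a square for a short step, use the diameter for a long one\\[2pt]
$\DA$ & quoted identity \citep[Lemma 7.1]{orabona}, strong convexity, optimality condition, AM-GM, Young's inequality & compare two consecutive minima\\[2pt]
$\Ada$ & classical bound, comparison of $2$- and $\p$-norms, H\"older's inequality & classical bound, which is at most $3M_T$\\
\bottomrule
\end{tabular}
\end{center}

The saving is largest for $\OGD$ and $\DA$. Liu's argument for $\Ada$ is already brief and gives a smaller constant than ours. Our gain there is that it no longer needs a moment calculation of its own.

\subsection{Discussion on Other Related Work}

\textbf{Other analyses.} We know of no later proof of (\ref{eq:goal}) that is simpler than the original. Fatkhullin, H\"ubler, and Lan \citep{fatkhullin} analyze projected stochastic gradient descent through the H\"older smoothness of $\norm{\cdot}^{\p}$. They assume a non-central moment bound, so their rate does not separate $G$ from $\sigma$. Liu \citep{liu26} removes the bounded domain for stochastic optimization, but controls only the moment of order $\p/2$ of the error. Cauvin and Mertikopoulos \citep{cauvin} study mirror descent and dual averaging for a single objective, and their continuous-time analysis treats short and long noise jumps separately. Aggarwal \citep{aggarwal} obtains dynamic regret bounds by applying the $\Ada$ argument of \citep{liu} on blocks of rounds.

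\textbf{Origin of the ingredients.} Bounding a round by the smaller of a quadratic and a linear term is a device from scale-free online learning, used by Orabona and P\'al \citep{orabonapal}. Liu uses it too, in order to reduce $\DA$ with an adaptive stepsize to the $\Ada$ bound \citep[Appendix C.2]{liu}. Under heavy tails, Chen et al.\ \citep[Appendix B]{chen} bound the movement of projected gradient descent by the smaller of the step length and the diameter, alongside the optimality condition and the three-point identity. Our argument for $\DA$ is the be-the-leader argument of Kalai and Vempala \citep{kalai}. The two standard summations below go back to \citep{zinkevich} and \citep{auer}. Splitting the $t$-th variable at a level of order $t^{1/\p}$ is familiar from the Marcinkiewicz--Zygmund strong law \citep{durrett}. What we add is the treatment of long steps in Section \ref{sec:OGD} and the reduction of all three theorems to one estimate.

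\section{Preliminary}

\textbf{Notation.} We write $[T]\defeq\{1,\dots,T\}$, and $\land,\lor$ for the minimum and maximum. The symbol $\lesssim$ hides a universal constant. The norm is Euclidean, and $\Pi_\X$ maps a point to its nearest point in $\X$. Beyond this definition, we use only that $\Pi_\X$ is nonexpansive for closed convex $\X$: $\norm{\Pi_\X(\by)-\Pi_\X(\bz)}\le\norm{\by-\bz}$ for all $\by,\bz\in\R^d$.

We work in the setting of \citep[Assumption 1]{liu}.

\begin{assumption}\label{assu:OCO}
There are $D,G,\sigma\ge0$ and $\p\in(1,2]$ such that, for every $t\in[T]$:
\begin{itemize}
\item $\X\subset\R^d$ is nonempty, closed, and convex, with diameter at most $D$.
\item $\ell_t:\X\to\R$ is convex.
\item With $\F_t$ the $\sigma$-field generated by $\bg_1,\dots,\bg_t$, the vector $\nabla\ell_t(\bx_t)\defeq\E[\bg_t\mid\F_{t-1}]$ is a subgradient of $\ell_t$ at $\bx_t$, and its norm is at most $G$.
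\item The noise $\err_t\defeq\bg_t-\nabla\ell_t(\bx_t)$ satisfies $\E[\norm{\err_t}^{\p}]\le\sigma^{\p}$.
\end{itemize}
\end{assumption}

\begin{rem}
The regret never exceeds $GDT$, so we may assume $G,D>0$. If $\sigma=0$, we read $D/0$ as $+\infty$.
\end{rem}

For each algorithm below, $\bx_t$ is bounded and $\F_{t-1}$-measurable. Conditioning on $\F_{t-1}$ and using the subgradient inequality therefore gives the usual linearization
\begin{equation}\label{eq:linear}
\E\bigl[\reg_T^{\A}(\bx)\bigr]\le\E[L_T(\bx)],\qquad\text{where }L_T(\bx)\defeq\sum_{t=1}^T\ip{\bg_t}{\bx_t-\bx}.
\end{equation}

\section{Three Algorithms under One Bound}\label{sec:proof}

Define
\[
h_\eta(s)\defeq\eta s^2\land Ds,\qquad
\gamma_t\defeq\frac{D}{G\sqrt t}\land\frac{D}{\sigma t^{1/\p}},\qquad
M_T\defeq\frac{D^2}{\gamma_T}+\sum_{t=1}^Th_{\gamma_t}(\norm{\bg_t}).
\]
The sequence $\gamma_t$ is the stepsize prescribed in \citep{liu} for $\OGD$ and $\DA$. The next lemma is our only use of the moment assumption. Everything after it is a path-wise comparison of $L_T(\bx)$ with $M_T$.

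\begin{lem}\label{lem:moment}
Under Assumption \ref{assu:OCO}, we have $\E[M_T]\le9\,(GD\sqrt T+\sigma DT^{1/\p})$.
\end{lem}

\begin{proof}
A minimum is at most a weighted geometric mean, so $h_\eta(s)\le(\eta s^2)^{\p-1}(Ds)^{2-\p}=\eta^{\p-1}D^{2-\p}s^{\p}$ for $s\ge0$. Since $h_\eta$ is increasing and $\norm{\bg_t}\le2G\lor2\norm{\err_t}$, every deterministic $\eta>0$ satisfies
\begin{equation}\label{eq:moment}
\E[h_\eta(\norm{\bg_t})]\le h_\eta(2G)+\E[h_\eta(2\norm{\err_t})]\le4\eta G^2+4\eta^{\p-1}D^{2-\p}\sigma^{\p}.
\end{equation}
At $\eta=\gamma_t$, this is at most $4GDt^{-1/2}+4\sigma Dt^{1/\p-1}$. Sum over $t$, using $\sum_{t=1}^Tt^{a-1}\le T^a/a\le2T^a$ for $a\in[1/2,1]$, and add $D^2/\gamma_T\le GD\sqrt T+\sigma DT^{1/\p}$.
\end{proof}

\subsection{Short Proof for Online Gradient Descent}\label{sec:OGD}

\begin{algorithm}[H]
\caption{Online Gradient Descent ($\OGD$) \citep{zinkevich}}\label{alg:OGD}
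From $\bx_1\in\X$, set $\bx_{t+1}=\Pi_\X(\bx_t-\eta_t\bg_t)$ for $t\in[T]$.
\end{algorithm}

Fix $\bx\in\X$ and let $r_t\defeq\norm{\bx_t-\bx}\le D$. We claim that for any $\eta_t>0$,
\begin{equation}\label{eq:step}
r_{t+1}^2\le r_t^2-2\eta_t\ip{\bg_t}{\bx_t-\bx}+2\eta_th_{\eta_t}(\norm{\bg_t}).
\end{equation}

\textbf{A short step.} If $\eta_t\norm{\bg_t}\le D$, the last term equals $2\eta_t^2\norm{\bg_t}^2$. Then (\ref{eq:step}) follows by squaring the nonexpansiveness bound $r_{t+1}\le\norm{\bx_t-\bx-\eta_t\bg_t}$.

\textbf{A long step.} If $\eta_t\norm{\bg_t}>D$, the last term equals $2\eta_t\norm{\bg_t}D$. By Cauchy--Schwarz, the right side of (\ref{eq:step}) is at least
\[
r_t^2+2\eta_t\norm{\bg_t}(D-r_t)\ge r_t^2+(D+r_t)(D-r_t)=D^2\ge r_{t+1}^2.
\]

\textbf{Summation.} Divide (\ref{eq:step}) by $2\eta_t$ and sum. For any nonincreasing stepsizes, random or not, we get
\begin{equation}\label{eq:path}
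L_T(\bx)\le\frac{r_1^2}{2\eta_1}+\sum_{t=2}^T\Bigl(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Bigr)\frac{r_t^2}{2}+\sum_{t=1}^Th_{\eta_t}(\norm{\bg_t})
\le\frac{D^2}{2\eta_T}+\sum_{t=1}^Th_{\eta_t}(\norm{\bg_t}).
\end{equation}
For $\eta_t=\gamma_t$, the right side is at most $M_T$. Together with (\ref{eq:linear}) and Lemma \ref{lem:moment}, this proves the first theorem.

\begin{thm}[Theorem 1 of \citep{liu}]\label{thm:OGD}
Under Assumption \ref{assu:OCO}, $\OGD$ with $\eta_t=\gamma_t$ satisfies $L_T(\bx)\le M_T$, and hence
\[
\E\bigl[\reg_T^{\OGD}(\bx)\bigr]\le9\,(GD\sqrt T+\sigma DT^{1/\p}),\qquad\forall\bx\in\X.
\]
\end{thm}

\subsection{Short Proof for Dual Averaging}

\begin{algorithm}[H]
\caption{Dual Averaging ($\DA$) \citep{nesterov,xiao}}\label{alg:DA}
From $\bx_1\in\X$, set $\bx_{t+1}=\Pi_\X(\bx_1-\eta_t\bz_t)$ for $t\in[T]$, where $\bz_t\defeq\sum_{s=1}^t\bg_s$.
\end{algorithm}

Here we compare $\bx_t$ with the point that $\DA$ would have played had it seen $\bg_t$ one round early.

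\begin{thm}[Theorem 2 of \citep{liu}]\label{thm:DA}
Under Assumption \ref{assu:OCO}, $\DA$ with $\eta_t=\gamma_t$ satisfies $L_T(\bx)\le2M_T$, and hence
\[
\E\bigl[\reg_T^{\DA}(\bx)\bigr]\le18\,(GD\sqrt T+\sigma DT^{1/\p}),\qquad\forall\bx\in\X.
\]
\end{thm}

\begin{proof}
Set $\eta_0\defeq\eta_1$ and $\bz_0\defeq\bzero$, so that $\bx_t=\Pi_\X(\bx_1-\eta_{t-1}\bz_{t-1})$ for all $t\in[T]$. Let
\[
\by_t\defeq\Pi_\X(\bx_1-\eta_{t-1}\bz_t),\qquad
W_t\defeq\min_{\by\in\X}\Bigl\{\ip{\bz_t}{\by}+\frac{\norm{\by-\bx_1}^2}{2\eta_t}\Bigr\}.
\]
Replacing $\eta_t$ by $\eta_{t-1}\ge\eta_t$ can only lower this minimum, and completing the square shows that the new minimizer is $\by_t$. Thus
\[
W_t\ge\ip{\bg_t+\bz_{t-1}}{\by_t}+\frac{\norm{\by_t-\bx_1}^2}{2\eta_{t-1}}\ge\ip{\bg_t}{\by_t}+W_{t-1}.
\]
As $W_0=0$, summing gives $\sum_{t=1}^T\ip{\bg_t}{\by_t}\le W_T\le\ip{\bz_T}{\bx}+D^2/(2\eta_T)$. By nonexpansiveness and the diameter bound, $\norm{\bx_t-\by_t}\le\eta_{t-1}\norm{\bg_t}\land D$. Therefore
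\[
L_T(\bx)\le\frac{D^2}{2\eta_T}+\sum_{t=1}^T\ip{\bg_t}{\bx_t-\by_t}
\le\frac{D^2}{2\eta_T}+\sum_{t=1}^Th_{\eta_{t-1}}(\norm{\bg_t})\le2M_T.
\]
The last step uses $\eta_{t-1}\le2\gamma_t$, which holds because $t\gamma_t$ is nondecreasing. Now apply (\ref{eq:linear}) and Lemma \ref{lem:moment}.
\end{proof}

\subsection{Short Proof for \texorpdfstring{$\Ada$}{AdaGrad}}

\begin{algorithm}[H]
\caption{$\Ada$ \citep{duchi,mcmahan}}\label{alg:Ada}
Run $\OGD$ with $\eta_t=\eta/\sqrt{V_t}$, where $V_t\defeq\sum_{s=1}^t\norm{\bg_s}^2$. While $V_t=0$, keep $\bx_{t+1}=\bx_t$.
\end{algorithm}

This algorithm knows none of $G$, $\sigma$, and $\p$. The sequence $\gamma_t$ appears only in its analysis.

\begin{thm}[Theorem 3 of \citep{liu}]\label{thm:Ada}
Under Assumption \ref{assu:OCO}, $\Ada$ with $\eta=D/\sqrt2$ satisfies $L_T(\bx)\le3M_T$, and hence
\[
\E\bigl[\reg_T^{\Ada}(\bx)\bigr]\le27\,(GD\sqrt T+\sigma DT^{1/\p}),\qquad\forall\bx\in\X.
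\]
\end{thm}

\begin{proof}
Initial rounds with $V_t=0$ contribute nothing to $L_T(\bx)$. In every other round,
\[
h_{\eta_t}(\norm{\bg_t})\le\eta\,\frac{V_t-V_{t-1}}{\sqrt{V_t}}\le2\eta\bigl(\sqrt{V_t}-\sqrt{V_{t-1}}\bigr).
\]
Applying (\ref{eq:path}) to those rounds gives the classical bound $L_T(\bx)\le\bigl(\frac{D^2}{2\eta}+2\eta\bigr)\sqrt{V_T}\le3D\sqrt{V_T}$.

It remains to check that $D\sqrt{V_T}\le M_T$. This is clear if $\sqrt{V_T}\le D/\gamma_T$. Otherwise $\sqrt{V_T}\ge(D/\gamma_t)\lor\norm{\bg_t}$ for every $t\in[T]$, and so
\[
D\sqrt{V_T}=\sum_{t=1}^T\frac{D\norm{\bg_t}^2}{\sqrt{V_T}}\le\sum_{t=1}^Th_{\gamma_t}(\norm{\bg_t})\le M_T.
\]
Now apply (\ref{eq:linear}) and Lemma \ref{lem:moment}.
\end{proof}

This completes the proof of (\ref{eq:goal}).

\begin{rem}
Since $M_T$ does not depend on $\bx$, the same three bounds hold for $\E[\sup_{\bx\in\X}L_T(\bx)]$. This is the form needed in the nonconvex application of \citep{liu}, where the competitor is random.
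\end{rem}

\section{Further Extensions}\label{sec:extension}

Nothing in this section is needed for (\ref{eq:goal}). It records two settings where our proof still works although a key step of the original one fails.

\subsection{Arbitrary Updates after Long Steps}

For a long step, the proof of (\ref{eq:step}) used only $\bx_{t+1}\in\X$. The proof of Theorem \ref{thm:OGD} therefore gives the following, word for word.

\begin{cor}\label{cor:long}
Theorem \ref{thm:OGD} remains true if, whenever $\eta_t\norm{\bg_t}>D$, the next iterate is an arbitrary $\F_t$-measurable point of $\X$.
\end{cor}

Such iterates need not satisfy the optimality condition used in \citep{liu}. For example, a learner may keep, clip, or discard each gradient of norm above $D/\eta_t$. It has the same guarantee in all three cases, and no clipping bias has to be estimated.

\subsection{Noise without a Finite \texorpdfstring{$\p$}{p}-th Moment}

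For Pareto or stable noise of index exactly $\p<2$, the term $\norm{\err_t}^{\p}$ in the path-wise bounds of \citep{liu} has infinite mean. In contrast, $h_\eta$ grows only linearly, and the rate in $T$ survives.

\begin{cor}\label{cor:weak}
Let $\p\in(1,2)$, and replace the last item of Assumption \ref{assu:OCO} by $\Pr[\norm{\err_t}>s]\le(\sigma/s)^{\p}$ for all $s>0$. With the stepsizes of Theorems \ref{thm:OGD}--\ref{thm:Ada}, every $\A\in\{\OGD,\DA,\Ada\}$ satisfies
\[
\E\bigl[\reg_T^{\A}(\bx)\bigr]\lesssim GD\sqrt T+\frac{\sigma DT^{1/\p}}{(\p-1)(2-\p)},\qquad\forall\bx\in\X.
\]
\end{cor}

Only (\ref{eq:moment}) has to be recomputed, which is done in Appendix \ref{sec:missing}.

\section{Conclusion and Future Work}

The optimal heavy-tailed regret of $\OGD$, $\DA$, and $\Ada$ has one explanation. On a bounded domain, the cost of a gradient is quadratic up to norm $D/\eta_t$ and linear beyond it, and a $\p$-th moment controls such a cost. We have treated the Euclidean algorithms in the main result of \citep{liu}. That work also contains last-iterate, smooth, and optimistic guarantees, which we have not reproved. It would be interesting to see how far the same cap shortens those arguments.

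\appendix

\section{Missing Proof for Further Extensions}\label{sec:missing}

\begin{proof}[Proof of Corollary \ref{cor:weak}]
The noise is integrable because $\p>1$, so (\ref{eq:linear}) still holds. The path-wise bound $L_T(\bx)\le3M_T$ used no assumption on the noise. For deterministic $\eta>0$, integrating the tail against the derivative of $h_\eta$ gives
\[
\E[h_\eta(\norm{\err_t})]\le\int_0^{D/\eta}2\eta s\Bigl(\frac{\sigma}{s}\Bigr)^{\p}\mathrm{d}s+\int_{D/\eta}^\infty D\Bigl(\frac{\sigma}{s}\Bigr)^{\p}\mathrm{d}s=K\eta^{\p-1}D^{2-\p}\sigma^{\p},
\]
where $K\defeq\frac{2}{2-\p}+\frac{1}{\p-1}=\frac{\p}{(\p-1)(2-\p)}\ge1$. Since $h_\eta(2s)\le4h_\eta(s)$, inequality (\ref{eq:moment}) holds with its last term multiplied by $K$. Summing as in Lemma \ref{lem:moment} yields $\E[M_T]\le9\,(GD\sqrt T+K\sigma DT^{1/\p})$, and the claim follows.
\end{proof}

\end{document}
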